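\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\pr}{\operatorname{pr}}

\title{Sharp separation- and dimension-dependent rates for lineage-specific RNA velocity near developmental bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Close to a developmental bifurcation, cells of different lineages share the same states, and graph smoothing blends their RNA velocities. We determine how accurately any method can recover the lineage-specific velocities when the lineage labels are hidden. Let $K$ lineages have $\beta$-smooth velocity fields from $[0,1]^d$ to $\R^q$, mixed in unknown proportions that are bounded below but need not be continuous. At a state where the successive branch contrasts are $\Delta_1,\dots,\Delta_{K-1}$, the minimax error $\varepsilon$ from $N$ cells is given, up to constants, by
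\[
N\varepsilon^{2+d/\beta}=\frac{q}{(\varepsilon+\Gamma)^2}+\frac1{\Gamma^4},
\qquad \Gamma=\prod_{k=1}^{K-1}(\varepsilon+\Delta_k).
\]
One estimator attains this error at every state, without knowing the contrasts and without logarithmic loss. For two lineages the law holds at every smoothness. For three or more it holds when $\beta/d>(2K-5)/(4K-6)$, and it fails by a power of $N$ below half of this threshold. We also give a closed-form contrast estimator on an arbitrary cell-state graph whose error bound has no cross-branch bias term.
\end{abstract}

\section{Introduction}

RNA velocity assigns to each sequenced cell a noisy estimate of the direction in which its expression is changing \cite{lamanno,bergen}. The noise is usually reduced by averaging over a graph of similar cells. Meng and Wang \cite{meng} showed that a proximity graph can keep a fixed share of cross-lineage edges near a bifurcation. In a block model, they proved that such edges make Laplacian regularization inconsistent for the branch contrast, the difference between the daughter velocities.

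That result concerns one estimator. It leaves open how much lineage-specific information the data contain. A useful answer must depend on the contrast, which is small where lineages begin to diverge, and on the number of velocity coordinates, which may be in the thousands. It must also allow the local lineage proportions to be irregular, because the sampling model of \cite{meng} only bounds them. Statistically, this is a mixture of vector-valued nonparametric regressions with arbitrary state-dependent weights.

With known labels, the optimal rate is that of ordinary regression \cite{stone}. With hidden labels, pointwise rates have been obtained for smooth proportions and nondegenerate components \cite{huang,butucea}. Aragam and Yang \cite{aragam} proved uniform consistency for intersecting components and unknown noise.

Sharp results for merging components come from mixtures without covariates. The scalar minimax rate is $N^{-1/(4K-2)}$, and it improves when groups of components are separated \cite{hk,wy}. Doss, Wu, Yang and Zhou \cite{doss} found the worst-case rate $(q/N)^{1/4}+N^{-1/(4K-2)}$ in dimension $q$, and posed adaptation to separation as an open problem. The joint dependence on dimension and separation is known for the symmetric two-component mixture \cite{wz}. Other separation-dependent results for finite mixtures appear in \cite{nguyen,locscale}, and for deterministic moment problems in \cite{batenkov}.

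We find the minimax rate of the regression problem jointly in the sample size, the velocity dimension and all $K-1$ branch contrasts, and we attain it adaptively. The contrasts enter only through one product. For a single bifurcation with a resolvable contrast $\Delta$, measured in units of the noise, $N$ unlabeled cells are worth about $N\min\{\Delta^2,q\Delta^4\}$ labeled ones. The case without covariates answers the adaptation question of \cite{doss} for the locations of components whose weights are bounded below.

The law does not follow from applying a finite-mixture bound in a small window. Variation of one lineage inside the window can imitate a rearrangement of the others. We prove that for three or more lineages and low smoothness this effect changes the rate. Our upper bound controls it with a polynomial that takes opposite signs on two competing families of velocity fields, up to a second-order error.

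Several ingredients are borrowed. Fitting a mixture to unbiased moment estimates follows \cite{lindsay,wy}, and grouping components by scale follows \cite{hk}. Our first dimension reduction and the use of one-dimensional projections follow \cite{doss}. Double roots as a means of controlling signs go back to the Chebyshev--Markov--Stieltjes inequalities. The idea that a rough mean can pass for extra variance comes from variance estimation \cite{wang,shen}.

As in \cite{meng}, we take an unbiased initial velocity estimate as given. We assume Gaussian noise of known level, and known $K$ and $\beta$. We do not claim that the general estimator is computationally efficient.

\section{Mathematical models}

We write $|\cdot|$ for the Euclidean norm and $\dH$ for the Hausdorff distance. Fix $\beta>0$ and let $\ell=\lceil\beta\rceil-1$. For a vector-valued function, $\|v\|_{C^\beta}$ is the maximum of the supremum norms of its partial derivatives of order at most $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$.

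\subsection{Overlapping lineages and the initial velocity estimate}

Let $K\ge2$, $N\ge3$ and $1\le q\le N$. We observe $N$ independent copies $(X_i,Y_i)$ of
\begin{equation}\label{eq:model}
Y=v_B(X)+\xi,\qquad \mathbb P(B=b\mid X=x)=\pi_b(x),\qquad \xi\sim\mathcal N(0,I_q),
\end{equation}
where $\xi$ is independent of $(X,B)$. Here $X\in[0,1]^d$ is the cell state, $Y$ is the initial velocity estimate, and the lineage $B\in\{1,\dots,K\}$ is not observed.

A \emph{model} consists of the fields $v_b:[0,1]^d\to\R^q$, measurable proportions $\pi_b$, and the density $f$ of $X$, subject to
\[
\|v_b\|_{C^\beta}\le1,\qquad \pi_b\ge\kappa>0,\qquad 0<f_{\min}\le f\le f_{\max}.
\]
The fields may cross or coincide. Unless stated otherwise, constants $c,C$ and those implied by $\asymp$ depend only on $K,\beta,d,\kappa,f_{\min},f_{\max}$. In particular, they do not depend on $q$.

The model describes a region where the recorded state does not reveal the lineage. In the bifurcation geometry of \cite{meng}, one takes $d=1$ and lets $X$ be the position along the daughter branches, treating the transverse offset as unresolved. The density bounds assumed there give $\pi_b\ge\kappa$ near the branch point.

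Lineage names are not identifiable, so the target at a state $x$ is the set
\[
A(x)=\{v_1(x),\dots,v_K(x)\}.
\]

\subsection{Contrast profile}

For a nonempty set $A$ of at most $K$ points, define
\[
\Delta_k(A)=\max_{a_0,\dots,a_k\in A}\ \min_{i\ne j}|a_i-a_j|,\qquad k=1,\dots,K-1.
\]
Thus $\Delta_k$ is the coarsest scale at which $k+1$ distinct velocities are visible. We call a sequence $\Delta=(\Delta_1\ge\dots\ge\Delta_{K-1}\ge0)$ a \emph{contrast profile}. For $K=2$ it is the length of the branch contrast. Put
\begin{equation}\label{eq:psi}
\Gamma_\varepsilon(\Delta)=\prod_{k=1}^{K-1}(\varepsilon+\Delta_k),\qquad
\Psi(\varepsilon,\Delta)=\frac1{N\varepsilon^{2+d/\beta}}
\left[\frac{q}{(\varepsilon+\Gamma_\varepsilon(\Delta))^2}+\frac1{\Gamma_\varepsilon(\Delta)^4}\right].
\end{equation}
Let $r_N(\Delta)$ be the unique $\varepsilon>0$ with $\Psi(\varepsilon,\Delta)=1$. It is less than $2$ and nonincreasing in each $\Delta_k$. When the argument of $\Gamma_\varepsilon$, $\Psi$ or $r_N$ is a set, we mean its profile.

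We will use two elementary inequalities. Since $|\Delta_k(A)-\Delta_k(A')|\le2\dH(A,A')$,
\begin{equation}\label{eq:lip}
\Gamma_\varepsilon(A')\le\bigl(1+2\dH(A,A')/\varepsilon\bigr)^{K-1}\Gamma_\varepsilon(A).
\end{equation}
Next, let $A=\{a_1,\dots,a_K\}$, with repetitions allowed, and let $y$ be any point. Among $k+1$ points at mutual distance at least $\Delta_k$, at most one is closer than $\Delta_k/2$ to $y$. So the $k$-th largest of the numbers $|a_j-y|$ is at least $\Delta_k/2$, and
\begin{equation}\label{eq:prod}
\prod_{j=1}^K(t+|a_j-y|)\ge2^{1-K}\,t\,\Gamma_t(A),\qquad t>0.
\end{equation}

\subsection{Minimax risk}

For a state $x$ and a profile $\Delta$, define
\[
\mathcal R_N(x,\Delta)=\inf_{\widehat A}\ \sup\ \E\,\dH\bigl(\widehat A,A(x)\bigr)^2.
\]
The infimum is over all estimators. The supremum is over all models with $\Delta_k(A(x))\ge\Delta_k$ for every $k$. In all lower bounds we assume $f_{\min}\le1\le f_{\max}$ and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $K$ and $d$.

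\section{Results}

\subsection{The minimax law for lineage-specific velocities}

\begin{theorem}[Adaptive upper bound]\label{thm:upper}
Assume
\begin{equation}\label{eq:smooth}
\frac\beta d>\frac{2K-5}{4K-6},
\end{equation}
which is no restriction when $K=2$. There is an estimator $\widehat A(\cdot)$ such that, for every model and every $x\in[0,1]^d$,
\[
\E\,\dH\bigl(\widehat A(x),A(x)\bigr)^2\le C\,r_N\bigl(A(x)\bigr)^2.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\beta>0$, every $x$ and every profile with $\Delta_1\le1/(4K)$,
\[
\mathcal R_N(x,\Delta)\ge c\,r_N(\Delta)^2.
\]
Hence $\mathcal R_N(x,\Delta)\asymp r_N(\Delta)^2$ under \eqref{eq:smooth}, uniformly in $N$, $q$, $x$ and $\Delta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The first term in \eqref{eq:psi} is the cost of finding the directions in $\R^q$ along which the lineages differ. The second is the cost of distinguishing a shift of the velocities from a change in the proportions. Condition \eqref{eq:smooth} holds for every $K$ when $\beta\ge d/2$, and so for Lipschitz fields along a trajectory.

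If all contrasts are of order one, the error is $(q/N)^{\beta/(2\beta+d)}$, as it is with known labels. If the lineages are only known to form $K_0<K$ well-separated groups, it is
\[
(q/N)^{\beta/(4\beta+d)}+N^{-\beta/((4(K-K_0)+2)\beta+d)}.
\]
The theorems cover all scales in between, including nested bifurcations whose contrasts vanish at different speeds. Optimality refers to the class with a given profile. For $K\ge3$, particular configurations in that class may be easier.

For a single bifurcation the answer is complete in all parameters.

\begin{corollary}[Branch contrast at a bifurcation]\label{cor:two}
Let $K=2$, $\beta>0$ and $0\le\Delta\le1/8$, and put
\[
\delta_N=(q/N)^{\beta/(4\beta+d)}+N^{-\beta/(6\beta+d)}.
\]
Over models with $|v_1(x)-v_2(x)|\ge\Delta$, the minimax root mean squared error for estimating $v_1(x)-v_2(x)$ up to sign is of order
\[
\delta_N\quad\text{if }\Delta\le\delta_N,
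\qquad\qquad
\left(\frac q{N\Delta^2}+\frac1{N\Delta^4}\right)^{\beta/(2\beta+d)}\quad\text{if }\Delta\ge\delta_N.
\]
One estimator attains this order for all $\Delta$.
\end{corollary}

\begin{proof}
Solving $\Psi=1$ shows that $r_N(\Delta)$ has the stated order. Two pairs of points at Hausdorff distance $t$ can be matched so that each point moves by at most $t$. Theorem~\ref{thm:upper} therefore gives the upper bound. The hypotheses used in Appendix~\ref{app:lower} have contrasts that differ, up to sign, by at least $c\,r_N(\Delta)$, which gives the lower bound.
\end{proof}

\begin{corollary}[Gaussian mixtures without covariates]\label{cor:param}
Consider $N$ observations from $\sum_{b\le K}\pi_b\,\mathcal N(a_b,I_q)$, with $|a_b|\le1$ and $\pi_b\ge\kappa$. The conclusions of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for $A=\{a_1,\dots,a_K\}$, with $d/\beta$ replaced by $0$ in \eqref{eq:psi}.
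\end{corollary}

\begin{proof}
In Appendix~\ref{app:upper}, replace the cube by a point and take $n=\lfloor N/3\rfloor$. Set all remainders $\varrho_j$ to zero, including those of the fitted model. The estimator of Lemma~\ref{lem:fixed} then does not depend on $\varepsilon$, so its bound applies with $\varepsilon=r_N(A)$. In Appendix~\ref{app:lower}, take $\psi\equiv1$.
\end{proof}

\subsection{A smoothness transition for three or more lineages}

The restriction \eqref{eq:smooth} is necessary up to a factor of two.

\begin{theorem}[Failure of the law at low smoothness]\label{thm:fail}
Let $K\ge3$ and $q=1$, and suppose that
\[
\frac\beta d<\frac{2K-5}{8K-12}.
\]
Then there are $\gamma>0$ and profiles $\Delta^{(N)}\to0$ such that
\[
\mathcal R_N(x,\Delta^{(N)})\ge N^\gamma\,r_N(\Delta^{(N)})^2
\]
for all $x$ and all large $N$. If $\beta/d<(2K-5)/(48K-24)$, one may take $\Delta^{(N)}=0$.
\end{theorem}

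\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

In the construction, one lineage has already split off, and its velocity oscillates on a scale finer than the spacing between cells. The oscillation looks like extra noise in that lineage and conceals a larger displacement of the others. Theorem~\ref{thm:upper} shows that this cannot happen with only two lineages. For $K\ge3$, we do not determine whether the law holds between the two thresholds.

\subsection{Contrast recovery on a graph with cross-branch edges}

For two lineages there is also an explicit procedure that uses a given cell-state graph. Condition on the states and labels. Let $S$ be any matrix with nonnegative entries and unit row sums that does not depend on the noise. An example is the smoother $S_\rho=(I+\rho L)^{-1}$ of \cite{meng}, for any graph Laplacian $L$.

Fix a cell $i$ and give $Y_j$ the weight $S_{ij}$. Let $1+\widehat\lambda$ be the top eigenvalue of the weighted covariance matrix of the $Y_j$, and let $\widehat u$ be a corresponding unit eigenvector. Let $\widehat T$ be the weighted third central moment of the numbers $\langle\widehat u,Y_j\rangle$. Define
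\[
\widehat D_i=\widehat u\,\Bigl(4\widehat\lambda+\min\bigl\{\widehat T^2/\widehat\lambda^2,\ \widehat\lambda/\kappa\bigr\}\Bigr)^{1/2}
\]
if $\widehat\lambda>0$, and $\widehat D_i=0$ otherwise.

\begin{theorem}[No cross-branch bias]\label{thm:graph}
Let $K=2$ and $D_i=v_1(X_i)-v_2(X_i)$. Suppose that each lineage has total weight at least $\kappa$ in row $i$ of $S$. Put
\[
b_i^3=\sum_jS_{ij}\,|v_{B_j}(X_j)-v_{B_j}(X_i)|^3,\qquad \eta_i^2=\sum_jS_{ij}^2.
\]
Then, with $C$ depending only on $q$ and $\kappa$,
\[
\E\min_\pm|\widehat D_i\pm D_i|^2\le C\left(b_i^2+\frac{\eta_i^2}{(|D_i|+\eta_i^{1/3})^4}\right).
\]
\end{theorem}

\begin{proof}
Drop the index $i$ from $b_i,\eta_i,D_i$, and write $D=\Delta u$ with $\Delta=|D|$ and $|u|=1$. Let $G$ and $G_0$ put mass $S_{ij}$ at $v_{B_j}(X_j)$ and at $v_{B_j}(X_i)$, respectively.

The law $G_0$ has two atoms, with masses $p,1-p\ge\kappa$. Its covariance is $\lambda uu^\top$ and its third central moment tensor is $Tu^{\otimes3}$, where $\lambda=p(1-p)\Delta^2$ and $T=(1-2p)\Delta\lambda$. Hence
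\[
4\lambda+T^2/\lambda^2=\Delta^2,\qquad T^2/\lambda^2\le\lambda/\kappa.
\]
By H\"older's inequality, the central moments of order $k=2,3$ of $G$ and $G_0$ differ by at most $Cb(\Delta+b)^{k-1}$.

The weighted covariance of the $Y_j$ minus $I$, and their weighted third central moment, estimate the central moments of $G$. Let $\zeta$ be the larger of the two errors. Both estimates are polynomials of degree at most three in the weighted averages of Hermite polynomials of the $Y_j$. These averages are unbiased for the raw moments of $G$ and have $L^6$ error at most $C\eta$. Thus $\E\zeta^2\le C\eta^2$.

Put $s=\Delta+\eta^{1/3}\le3$ and $a=b+(\zeta+\eta)/s^2$. It suffices to bound the error by $Ca$. Fix a small constant $c_0$.

If $a>c_0s$, then $\Delta\le Ca$ and $\zeta\le as^2\le Ca^2$. So $\widehat\lambda\le Ca^2$ and $|\widehat D|+|D|\le Ca$.

If $a\le c_0s$, then $\eta\le c_0s^3$, so $\Delta\ge s/2$. The estimated central moments of order $k$ are then within $Ca\Delta^{k-1}$ of those of $G_0$. Since $\lambda\asymp\Delta^2$, eigenvalue and eigenvector perturbation give
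\[
\widehat\lambda=\lambda+O(a\Delta),\qquad \widehat u=\pm u+O(a/\Delta),\qquad |\widehat T|=|T|+O(a\Delta^2).
\]
Hence $|\widehat D|^2=\Delta^2+O(a\Delta)$, and the error is at most $Ca$.
\end{proof}

The bias $b_i$ compares each lineage only with itself. It is zero for the block-constant velocities of \cite{meng}, however strong the cross-branch coupling. For $S=S_\rho$, the sum $\sum_i\eta_i^2$ is the variance factor $\operatorname{tr}S_\rho^2$ of that paper. Suppose that $\beta\le1$, that $q$ is fixed, and that row $i$ averages over order $Nh^d$ cells within distance $h=r_N(|D_i|)^{1/\beta}$ of $X_i$. Then the bound has the optimal order $r_N(|D_i|)^2$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $x$ and write $A=A(x)$. We build an estimator for each resolution $\varepsilon\in(0,2]$ and then choose $\varepsilon$ from the data.

\subsection{Local models}

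Take a cube of side $h=(\varepsilon/C_0)^{1/\beta}$ inside $[0,1]^d$ that contains $x$. Rescale it to the unit cube $U$, with coordinate $z$, and let $z_0$ correspond to $x$. For polynomials, $\|\cdot\|$ denotes the supremum norm on $U$. If $C_0\ge2$ is large enough, Taylor's theorem writes the rescaled fields as
\begin{equation}\label{eq:local}
a_j=p_j+\varrho_j,\qquad \deg p_j\le\ell,\quad \|p_j\|\le3,\quad \|\varrho_j\|_{C^\beta}\le\varepsilon.
\end{equation}
A \emph{local model} $P$ in a Euclidean space consists of $K$ fields with decompositions \eqref{eq:local} and measurable weights $w_j:U\to[\kappa f_{\min},f_{\max}]$. It acts on functions $F(z,y)$ by
\[
PF=\sum_j\int_Uw_j(z)\,F(z,a_j(z))\,dz.
\]
The true local model has $w_j=f\pi_j$. Orthogonal projections of local models are local models.

Split the sample into three parts of size $N'=\lfloor N/3\rfloor$, and put $n=N'h^d\asymp N\varepsilon^{d/\beta}$. If $F$ is a polynomial in $y$, let $F^\sharp(z,y)=\E F(z,y+\sqrt{-1}\,\xi)$. This replaces monomials by Hermite polynomials, so $\E F^\sharp(z,a+\xi)=F(z,a)$. From any one part of the sample we obtain the unbiased estimate
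\[
\widehat PF=\frac1n\sum_{i:\,Z_i\in U}F^\sharp(Z_i,Y_i),
\]
where $Z_i$ is the rescaled state.

We use the following consequence of Rosenthal's inequality in Hilbert space \cite{pinelis}. Let $W_1,\dots,W_{N'}$ be i.i.d.\ Hilbert-valued variables with $\E|W_1|^p\le C_pM^ph^d$ for all $p\ge2$. If $n\ge1$, then
\begin{equation}\label{eq:ros}
\Bigl\|\frac1n\sum_i(W_i-\E W_i)\Bigr\|_{L^p}\le C_p'\,M\,n^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:cube}
There are $c_1>0$ and a finite partition of $U$ into equal cubes, depending only on $K,\ell,d$, with the following properties.
\begin{enumerate}
\item[(a)] Given at most $2K^2$ real polynomials of degree at most $\ell$, there are a cube $Q$ of the partition and $z_*\in Q$ such that each of them satisfies $|p(z_*)|\ge c_1\|p\|$ and $|p(z)-p(z_*)|\le|p(z_*)|/4$ for all $z\in Q$.
\item[(b)] Given at most $2K^2$ vectors $y_j$, not all zero, there is a unit vector $u$ in their span with $|\langle u,y_j\rangle|\ge c_1|y_j|$ for all $j$.
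\end{enumerate}
\end{lemma}

\begin{proof}
For (a), discard zero polynomials and scale the others to norm one. By compactness, the norm of their product is at least some $c_1>0$. At a point $z_*$ where this norm is attained, every factor has modulus at least $c_1$. The gradients are uniformly bounded, so a fine enough partition works.

For (b), the span has bounded dimension. For a uniform random unit vector in it, each inequality fails with probability $O(c_1)$. Decrease $c_1$ if necessary.
\end{proof}

For each cube $Q$ of the partition, fix a smooth function $\chi_Q\ge0$ supported in $Q$ with integral one.

\subsection{A stability inequality}

Put $\alpha=d$ if $K=2$, and $\alpha=\beta(2K-3)/(2K-5)$ if $K\ge3$. By \eqref{eq:smooth}, $\alpha>d/2$. For local models in a space of bounded dimension, with orthonormal coordinates $y$, define
\[
\|P-P'\|_*=\max_{|\gamma|\le2K-1}\ \sup_{\|g\|_{C^\alpha}\le1}\bigl|(P-P')\bigl(g(z)y^\gamma\bigr)\bigr|,
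\]
where $\gamma$ is a multi-index.

\begin{lemma}\label{lem:stab}
Let $P$ and $P'$ be local models with fields indexed by $1,\dots,K$ and $K+1,\dots,2K$, respectively. Let $t$ be the Hausdorff distance, in the norm $\|\cdot\|$, between $\{p_j\}_{j\le K}$ and $\{p_j\}_{j>K}$. There is $C_1\ge1$ such that $t\ge C_1\varepsilon$ implies
\[
\|P-P'\|_*\ge c\,t\,\Gamma_t\bigl(\{p_j(z_0)\}_{j>K}\bigr)^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, exchanging the two models changes the right side by a bounded factor. We may therefore assume that $\|p_1-p_j\|\ge t$ for all $j>K$. The constant $C_1$ is chosen last. Since $t\le6$, we may assume $\varepsilon\le1$.

\emph{Step 1: clusters.}
Apply Lemma~\ref{lem:cube}(b) to a value of maximal length of each difference $p_j-p_k$. Then apply part (a) to the polynomials $\langle u,p_j-p_k\rangle$. This gives $u$, $Q$ and $z_*$. The numbers $x_j=\langle u,p_j(z_*)\rangle$ satisfy $|x_j-x_k|\ge c_1^2\|p_j-p_k\|$.

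There are fewer than $2K^2$ distances $|x_j-x_k|$. Hence for some $\lambda=16^{-i}c_1^2t$ with $1\le i\le2K^2$, none of them lies in $(\lambda,16\lambda)$. The relation $|x_j-x_k|\le\lambda$ then partitions the indices into clusters. The cluster $I_1$ containing $1$ has no index above $K$.

In each cluster $I$ choose an index $j(I)$, with $j(I_1)=1$, and put
\[
m_I(z)=\langle u,p_{j(I)}(z)\rangle,\qquad d_I=|x_{j(I)}-x_1|.
\]
On $Q$, the functions $m_I$ keep their order and stay at least $12\lambda$ apart. If $C_1$ is large, $|\langle u,a_j\rangle-m_I|\le2\lambda$ on $Q$ for every $j\in I$.

\emph{Step 2: smoothing the fields.}
If $K=2$, put $\widetilde a_j=p_j$ and $\varepsilon'=\varepsilon$. If $K\ge3$, put $\varepsilon'=\varepsilon^{(2K-3)/2}$ and define $\nu$ by $\nu^\beta=\varepsilon^{(2K-5)/2}$. Extend $\varrho_j$ to $\R^d$ with comparable norm, convolve it at scale $\nu$ with a smooth compactly supported kernel that reproduces polynomials of degree $\ell$, and add $p_j$ to obtain $\widetilde a_j$.

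The standard smoothing estimates bound the approximation error by $C\varepsilon\nu^\beta=C\varepsilon'$, and the $C^\alpha$ norm of the convolution by $C\varepsilon\nu^{\beta-\alpha}=C$. So for every $K$,
\[
\sup_U|\widetilde a_j-a_j|\le C\varepsilon',\qquad \|\widetilde a_j\|_{C^\alpha}\le C.
\]
For large $C_1$ we also have $|\langle u,\widetilde a_j\rangle-m_I|\le2\lambda$ on $Q$ for $j\in I$.

\emph{Step 3: a separating polynomial.}
Call a cluster positive, negative or balanced according as it contains more, fewer or equally many fields of $P$ compared with $P'$. The cluster $I_1$ is positive.

We construct a polynomial $G(z,y)$ that, for $z\in Q$, is positive on the fields of positive clusters and negative on those of negative clusters. Move outward from $I_1$ in both directions. Whenever the next unbalanced cluster $I$ requires a change of sign, insert the factor $\langle u,y\rangle-m_I(z)\pm4\lambda$ whose root lies on the side of $I$ facing $I_1$. Finally, choose the overall sign so that $G>0$ on $I_1$. All roots lie in the gaps between clusters. So $G$ has a constant sign on every cluster, including the balanced ones.

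Let $J_I$ consist of the $P'$-indices in $I$ if $G>0$ on $I$, and of the $P$-indices in $I$ otherwise. Put $J=\bigcup_IJ_I$ and
\[
F(z,y)=\chi_Q(z)\,G(z,y)\prod_{j\in J}\langle u,y-\widetilde a_j(z)\rangle^2.
\]
Let $k_I$ be the number of linear factors that $I$ contributes. For a balanced cluster, $k_I=2|J_I|=|I|$. For an unbalanced one, $k_I\le2|J_I|+1\le|I|$. Also $k_{I_1}=0$. Thus $F$ has degree at most $2K-1$ in $y$, and its coefficients have bounded $C^\alpha$ norms. It follows that
\begin{equation}\label{eq:dual}
|(P-P')F|\le C\|P-P'\|_*.
\end{equation}

\emph{Step 4: evaluating $F$.}
If $j\notin J$, then $F(z,a_j(z))\ge0$ for $j\le K$ and $F(z,a_j(z))\le0$ for $j>K$. These fields contribute nonnegative amounts to $(P-P')F$.

For $I\ne I_1$ we have $d_I\ge16\lambda$, and each factor from $I$ has modulus at least $d_I/4$ on the field $a_1$. Hence
\[
F(z,a_1(z))\ge c\,\chi_Q(z)\,\Theta,\qquad \Theta=\prod_{I\ne I_1}d_I^{\,k_I}.
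\]
Now let $j\in J_I$. On the field $a_j$, its own squared factor is at most $C\varepsilon'^2$. There are at most $2K-3$ other linear factors, and one from a cluster $I'$ has modulus at most $C(d_I+d_{I'})\le Cd_{I'}d_I/\lambda$. Therefore
\[
|F(z,a_j(z))|\le C\chi_Q(z)\,\Theta\,\frac{\varepsilon'^2\,d_I^{\,2K-5}}{\lambda^{2K-3}}.
\]
For $K=2$, the fraction is at most $(\varepsilon/\lambda)^2$, because $d_I\ge\lambda$. For $K\ge3$, it is at most $C(\varepsilon/\lambda)^{2K-3}$, because $d_I\le6$. Since $\lambda\asymp t$, a large $C_1$ gives $(P-P')F\ge c\Theta$.

For $j\in I\ne I_1$ we have $d_I\ge c(t+\|p_j-p_1\|)$. All the quantities $t+\|p_j-p_1\|$ are bounded, and $k_I\le|I|$. Hence
\[
\Theta\ge c\prod_{j=2}^{2K}\bigl(t+|p_j(z_0)-p_1(z_0)|\bigr).
\]
Apply \eqref{eq:prod} to each model with $y=p_1(z_0)$, and then use \eqref{eq:lip} and \eqref{eq:dual}.
\end{proof}

\subsection{Reduction of the velocity dimension}

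Assume $n\ge q$, and let $P$ be the true local model. Put $m=K\binom{\ell+d}{d}$. Using the first part of the sample, let $E_0$ be the span of the top $\min(m,q)$ eigenvectors of $\widehat P(yy^\top)$. Using the second part, compute the vectors
\begin{equation}\label{eq:vec}
\widehat P\bigl(\chi_Q(z)\,M(z,\pr_{E_0}y)\,y\bigr)\in\R^q.
\end{equation}
Here $\pr$ denotes orthogonal projection, $Q$ ranges over the partition, and $M$ ranges over monomials of degree at most $(K-1)\ell$ in $z$ and at most $K-1$ in orthonormal coordinates of $E_0$. Let $E$ be the span of $E_0$ and these vectors. Its dimension is bounded independently of $q$.

Let $\eta$ be the maximum of the operator norm of $(\widehat P-P)(yy^\top)$ and the Euclidean errors of the vectors \eqref{eq:vec}. For every $p$,
\begin{equation}\label{eq:eta}
\|\eta\|_{L^p}\le C_p\sqrt{q/n}.
\end{equation}
For the vectors, this is \eqref{eq:ros} with $M=\sqrt q$, conditionally on $E_0$. For the matrix, fix a unit vector $u$. The variable $\mathbf 1\{Z\in U\}(\langle u,Y\rangle^2-1)$ has $k$-th absolute moment at most $k!\,C^kh^d$. Bernstein's inequality and a $1/4$-net of the sphere bound the operator norm by $C\bigl(\sqrt{(q+s)/n}+(q+s)/n\bigr)$ with probability at least $1-2e^{-s}$. This proves \eqref{eq:eta}.

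\begin{lemma}\label{lem:dim}
Let $\tau=\max_j\|p_j-\pr_Ep_j\|$. There is $C_2\ge1$ such that $\tau\ge C_2\varepsilon$ implies
\[
\tau\bigl(\tau+\Gamma_\tau(A)\bigr)\le C\eta.
\]
\end{lemma}

\begin{proof}
We may assume $q>m$, since otherwise $\tau=0$. Define $\tau_0\ge\tau$ in the same way as $\tau$, with $E_0$ in place of $E$.

The coefficients of $p_1,\dots,p_K$ span at most $m$ dimensions. So the $(m+1)$-st largest eigenvalue of $P(yy^\top)$ is at most $C\varepsilon^2$. For a unit vector $u\perp E_0$, equivalence of norms on polynomials and Weyl's inequality give
\[
c\|\langle u,p_j\rangle\|^2-C\varepsilon^2\le P\langle u,y\rangle^2\le C\varepsilon^2+2\eta.
\]
Thus $\tau_0^2\le C\eta$ when $C_2$ is large. Since $\Gamma_\tau(A)\le\Gamma_0(A)+C\tau$, it remains to show that $\tau\Gamma_0(A)\le C\eta$. This is immediate if $\Gamma_0(A)\le C_3\tau_0$, where $C_3$ is a large constant.

Suppose that $\Gamma_0(A)>C_3\tau_0$. The points $a_j(z_0)$ are then separated by $\Delta_{K-1}(A)\ge c\Gamma_0(A)\ge cC_3\tau_0$. Relabel so that $\|\langle u,p_1\rangle\|=\tau$ for some unit vector $u\perp E$. For $k\ge2$,
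\[
\|\pr_{E_0}(p_1-p_k)\|\ge|a_1(z_0)-a_k(z_0)|-2\varepsilon-2\tau_0\ge\tfrac12|a_1(z_0)-a_k(z_0)|.
\]
Lemma~\ref{lem:cube}(b) gives a unit vector $w\in E_0$ with $\|\langle w,p_1-p_k\rangle\|\ge c|a_1(z_0)-a_k(z_0)|$ for all $k$. Apply part (a) to these polynomials and to $\langle u,p_1\rangle$, and put
\[
F=\chi_Q(z)\,\langle u,y\rangle\prod_{k\ge2}\langle w,y-p_k(z)\rangle.
\]
On the field $a_1$, this function has constant sign. Its modulus there is at least $c\chi_Q\tau\Gamma_0(A)$, by \eqref{eq:prod} divided by $t$, with $t\downarrow0$. On the other fields its modulus is at most $C\chi_Q\tau\varepsilon$. Hence $|PF|\ge c\tau\Gamma_0(A)$ for large $C_3$.

On the other hand, $\widehat PF$ is a linear combination, with bounded coefficients, of the inner products of $u$ with the vectors \eqref{eq:vec}. So $\widehat PF=0$ and $|PF|\le C\eta$.
\end{proof}

\subsection{The estimator at a fixed resolution}

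\begin{lemma}\label{lem:fixed}
For each $\varepsilon\in(0,2]$ there is an estimator $\widehat A_\varepsilon$, consisting of at most $K$ points of norm at most $3$, such that
\[
\dH(\widehat A_\varepsilon,A)\le C\zeta_\varepsilon\,\varepsilon
\Bigl(1+\min\bigl\{\Psi(\varepsilon,A),\Psi(\varepsilon,\widehat A_\varepsilon)\bigr\}^{1/2}\Bigr).
\]
Here $\zeta_\varepsilon\ge1$ is a random variable with $\|\zeta_\varepsilon\|_{L^p}\le C_p$ for every $p$.
\end{lemma}

\begin{proof}
If $n<q$, then $\varepsilon\Psi^{1/2}\ge c$ for both arguments. Take $\widehat A_\varepsilon=\{0\}$ and $\zeta_\varepsilon=1$.

Otherwise, condition on $E$ and project the third part of the sample onto $E$. Its true local model $P_E$ has fields $\pr_Ea_j$. Choose a local model $P'$ in $E$ that minimizes $\|P'-\widehat P\|_*$ to within $n^{-1/2}$. Searching a countable dense family makes this choice measurable. Let $p_j'$ be the polynomial parts of $P'$, and put $\widehat A_\varepsilon=\{p_j'(z_0)\}$. Then
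\[
\|P_E-P'\|_*\le\eta':=2\|\widehat P-P_E\|_*+n^{-1/2}.
\]
For $d/2<\alpha'<\alpha$, the space $C^\alpha(U)$ embeds in the Sobolev space $H^{\alpha'}(U)$, on which point evaluations are uniformly bounded. Applying \eqref{eq:ros} in the dual of $H^{\alpha'}(U)$ gives $\|\eta'\|_{L^p}\le C_pn^{-1/2}$. By \eqref{eq:eta}, the variable
\[
\zeta_\varepsilon=1+\eta\sqrt{n/q}+\eta'\sqrt n
\]
has bounded moments of all orders.

Let $t$ be the distance of Lemma~\ref{lem:stab} between $P_E$ and $P'$, and put $T=\varepsilon+\tau+t$. Then $\dH(\widehat A_\varepsilon,A)\le T$, so $\Gamma_T(A)\asymp\Gamma_T(\widehat A_\varepsilon)$ by \eqref{eq:lip}. There are three cases.
\begin{itemize}
\item If $t\ge C_1\varepsilon+\tau$, then $T\le2t$, and Lemma~\ref{lem:stab} gives $T\,\Gamma_T(\widehat A_\varepsilon)^2\le C\eta'$.
\item If $t<C_1\varepsilon+\tau$ and $\tau\ge C_2\varepsilon$, then $T\le C\tau$, and Lemma~\ref{lem:dim} gives $T(T+\Gamma_T(A))\le C\eta$.
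\item In the remaining case, $T\le C\varepsilon$.
\end{itemize}
Since $T\ge\varepsilon$, for both $A'=A$ and $A'=\widehat A_\varepsilon$ we obtain
\[
T\le C\left(\varepsilon+\frac\eta{\varepsilon+\Gamma_\varepsilon(A')}+\frac{\eta'}{\Gamma_\varepsilon(A')^2}\right)
\le C\zeta_\varepsilon\,\varepsilon\bigl(1+\Psi(\varepsilon,A')^{1/2}\bigr).\qedhere
\]
\end{proof}

\subsection{Choice of the resolution}

For $j\ge0$, let $\varepsilon_j=2^{1-j}$, and write
\[
\Psi_j=\Psi(\varepsilon_j,A),\qquad \widehat\Psi_j=\Psi(\varepsilon_j,\widehat A_{\varepsilon_j}),\qquad \zeta_j=\zeta_{\varepsilon_j}.
\]
Let $\widehat\jmath$ be the first $j$ with $\widehat\Psi_j\ge1$. It exists because $\widehat\Psi_j\to\infty$. Our estimator is $\widehat A(x)=\widehat A_{\varepsilon_{\widehat\jmath}}$.

Define $j_*$ by $\varepsilon_{j_*}\in[r_N(A),2r_N(A))$. Then $\Psi_{j_*}\le1<\Psi_{j_*+1}$, and $4\le\Psi_{j+1}/\Psi_j\le C$ for all $j$. Whenever $\min\{\Psi_j,\widehat\Psi_j\}\le1$, Lemma~\ref{lem:fixed} and \eqref{eq:lip} give
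\[
(C\zeta_j)^{-4K}\le\widehat\Psi_j/\Psi_j\le(C\zeta_j)^{4K}.
\]
If $\widehat\jmath=j\le j_*$, this forces $(C\zeta_j)^{4K}\ge4^{j_*-j}$. If $\widehat\jmath=j\ge j_*+2$, then $\widehat\Psi_{j-1}<1$, which forces $(C\zeta_{j-1})^{4K}\ge4^{j-j_*-2}$. By Markov's inequality,
\[
\mathbb P(\widehat\jmath=j)\le C_p\,2^{-p|j-j_*|}\qquad\text{for every }p.
\]
Lemma~\ref{lem:fixed} also gives $\|\dH(\widehat A_{\varepsilon_j},A)\|_{L^4}\le C^{1+|j-j_*|}\,r_N(A)$. By the Cauchy--Schwarz inequality, with $p$ large,
\[
\E\,\dH(\widehat A(x),A)^2\le\sum_j\|\dH(\widehat A_{\varepsilon_j},A)\|_{L^4}^2\,\mathbb P(\widehat\jmath=j)^{1/2}\le C\,r_N(A)^2.
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $X$ uniform, and let $\varphi$ be the standard normal density. For $|\theta|\le1$, fixed $k$, and any probability law $G$ on $[-1,1]$,
\begin{equation}\label{eq:gauss}
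|\varphi^{(k)}(y-\theta)|\le Ce^{C|y|}\varphi(y),\qquad (G*\varphi)(y)\ge ce^{-|y|}\varphi(y).
\end{equation}
Consequently, if two laws $G,G'$ on $[-1,1]$ satisfy $|(G-G')g|\le\epsilon\sup_{[-1,1]}|g^{(k)}|$ for all smooth $g$, then
\begin{equation}\label{eq:chi}
\mathrm{KL}(G*\varphi\,\|\,G'*\varphi)\le\chi^2(G*\varphi\,\|\,G'*\varphi)\le C\epsilon^2.
\end{equation}
Recall also that the divided difference
\[
g[\theta_0,\dots,\theta_k]=\sum_j\frac{g(\theta_j)}{\prod_{i\ne j}(\theta_j-\theta_i)}
\]
has modulus at most $\sup|g^{(k)}|/k!$. Its coefficients alternate in sign along the ordered nodes and sum to zero.

Write $r=r_N(\Delta)$ and $\Gamma=\Gamma_r(\Delta)$. Let $\varepsilon=c_*r\le1/(4K)$, where $c_*$ is small. Fix a smooth $\psi_0:\R^d\to[0,1]$ supported in the unit ball with $\psi_0(0)=1$. Put $\psi=\psi_0((\cdot-x)/h)$, where $h=(C\varepsilon)^{1/\beta}\le1$ is chosen so that $\|\varepsilon\psi\|_{C^\beta}\le1/2$. The definition of $r$ gives
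\begin{equation}\label{eq:budget}
Nh^d\varepsilon^2\le Cc_*^2\left[\frac q{(r+\Gamma)^2}+\frac1{\Gamma^4}\right].
\end{equation}
Define points $0=b_0<\dots<b_{K-1}\le1/2$ by $b_j-b_{j-1}=\varepsilon+\Delta_{K-j}$. The last $k+1$ of them are separated by $\varepsilon+\Delta_k$. Put
\[
\Pi_j=\prod_{k\ne j}(b_j-b_k),\qquad \Pi=\min_j|\Pi_j|.
\]
The gaps are nondecreasing, so $\Pi\le|\Pi_0|\le C\Gamma$.

\emph{Shifts compensated by the proportions.}
Let $\sigma_j=2^{-j-1}\varepsilon\,\Pi^2/\Pi_j^2\le\varepsilon/2$. Compare the model with fields $b_je_1$ to the model with fields $(b_j+\sigma_j\psi)e_1$, where $e_1$ is the first coordinate vector. Both have profile at least $\Delta$ at $x$. Their velocity sets at $x$ are at Hausdorff distance $\max_j\sigma_j\ge2^{-K}\varepsilon$. For $K=2$, the lengths of their contrasts differ by $\varepsilon/4$.

Where $\psi=0$, give both models equal proportions. Where $\psi>0$, the two sets of nodes interlace. In the divided difference on all $2K$ nodes, the coefficients at $b_j$ and at $b_j+\sigma_j\psi$ have modulus of order
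\[
(\sigma_j\psi\,\Pi_j^2)^{-1}\asymp(\varepsilon\psi\,\Pi^2)^{-1}.
\]
Use its normalized negative and positive parts as the proportions of the two models. These are bounded below in terms of $K$. By \eqref{eq:chi}, the Kullback--Leibler divergence between the two sample laws is at most
\begin{equation}\label{eq:kl1}
CNh^d\varepsilon^2\Gamma^4.
\end{equation}

\emph{Displacements in a new direction.}
For $q$ at least an absolute constant $q_0$, there are at least $\max(4,e^{cq})$ unit vectors $\omega\perp e_1$ whose pairwise inner products have modulus at most $1/2$. For each $\omega$, take equal proportions and the fields
\[
b_je_1+\varepsilon\psi\,(\Pi/\Pi_j)\,\omega.
\]
These models have profile at least $\Delta$ at $x$. Since $\max_j|\Pi/\Pi_j|=1$, their velocity sets at $x$ are pairwise at least $\varepsilon/2$ apart. For $K=2$, so are their contrasts up to sign.

Compare each of them to the model with fields $b_je_1$ and equal proportions. Only the coordinates $y_1$ and $y_\omega=\langle\omega,y\rangle$ are affected. Expand the difference of the conditional densities in $s=\varepsilon\psi$. The linear term is
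\[
-\frac{s\,\Pi}K\,\varphi'(y_\omega)\sum_j\frac{\varphi(y_1-b_j)}{\Pi_j},
\]
and the sum is a divided difference. By \eqref{eq:gauss}, applied to this term and to the second-order remainder, the conditional $\chi^2$ divergence is at most $C(s^2\Pi^2+s^4)$. The Kullback--Leibler divergence between the sample laws is therefore at most
\begin{equation}\label{eq:kl2}
CNh^d\varepsilon^2(r+\Gamma)^2.
\end{equation}

\emph{Conclusion.}
Suppose that $q\ge q_0$ and that the first term in the bracket of \eqref{eq:budget} is the larger. Then \eqref{eq:kl2} is at most $Cc_*^2q$, and Fano's inequality applies. In all other cases the bracket is at most $C\Gamma^{-4}$. Then \eqref{eq:kl1} is at most $Cc_*^2$, and Le Cam's two-point inequality applies. For small $c_*$, the risk is at least $c\varepsilon^2$ in either case. \qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Take $X$ uniform. We will choose sequences $s,D,h'$ with $D\to0$ and $s/D\to0$. Let $\psi$ be as in Appendix~\ref{app:lower}, with $h=(Cs)^{1/\beta}\ge h'$ and $C$ large. Put
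\[
\delta^2=s^{2K-3}D^{5-2K},\qquad n=Nh^d,\qquad \lambda=Nh'^d.
\]
Note that $\delta\le s$ for large $N$.

\emph{Step 1: an oscillating lineage.}
Let $\chi:\R^d\to[0,1]$ be smooth, supported in $[-1,1]^d$, and equal to one on $[-1/2,1/2]^d$. With independent uniform signs $\sigma_k$, define
\[
R(x')=\sum_{k\in\mathbb Z^d}\sigma_k\,\chi(x'/h'-k).
\]
At every state, $\E R=0$, $\E R^2\ge1$ and $|R|\le3^d$. Define the fields
\[
\theta_j=js\psi^2\quad(1\le j\le2K-2),\qquad W=D+\delta\psi^{2K-3}R.
\]
They lie in the unit ball of $C^\beta$ provided that
\begin{equation}\label{eq:holder}
\delta\le c\,h'^\beta.
\end{equation}

\emph{Step 2: matching the law at one state.}
Fix a state where $\psi>0$, and consider the functional
\[
\Lambda g=\E\,g[\theta_1,\dots,\theta_{2K-2},W]-g[\theta_1,\dots,\theta_{2K-2},D].
\]
We have $\Lambda1=0$. Since $\E W=D$, Taylor's theorem in the last node gives $|\Lambda g|\le C\delta^2\sup|g^{(2K)}|$. With $w(y)=\prod_j(y-\theta_j)$,
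\[
\Lambda g=\E\frac{g(W)}{w(W)}-\frac{g(D)}{w(D)}-\sum_j\frac{m_j}{w'(\theta_j)}\,g(\theta_j),
\qquad m_j=\E\frac1{W-\theta_j}-\frac1{D-\theta_j}.
\]
A second-order expansion gives $m_j\asymp\delta^2\psi^{4K-6}/D^3$. Also $(-1)^jw'(\theta_j)\asymp(s\psi^2)^{2K-3}$. By the choice of $\delta$, all $2K$ terms of $\Lambda$ have mass of order $D^{2-2K}$.

The positive part of $\Lambda$ consists of the $W$ term and the odd $\theta_j$. The negative part consists of the $D$ term and the even $\theta_j$. Divide both by their common mass $Z\asymp D^{2-2K}$ to obtain laws $G_+$ and $G_-$. By \eqref{eq:chi},
\begin{equation}\label{eq:marg}
\mathrm{KL}(G_+*\varphi\,\|\,G_-*\varphi)\le C\delta^4/Z^2\le Cs^{4K-6}D^6.
\end{equation}

\emph{Step 3: the two hypotheses.}
The null model has the fields $\theta_2,\theta_4,\dots,\theta_{2K-2},D$, with the proportions of $G_-$. For each realization of the signs, the alternative model has the fields $\theta_1,\theta_3,\dots,\theta_{2K-3},W$. It gives $W$ the proportion $1/(Zw(W))$ and divides the rest among the odd $\theta_j$ in the ratios of $G_+$. Averaging its velocity law over the signs gives exactly $G_+$. Where $\psi=0$, both models have fields $0,\dots,0,D$, and we give them equal proportions.

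Each proportion differs from its mean by $O(\delta/D)=o(1)$. So all proportions are bounded below in terms of $K$ and $d$. At $x$, all these models have $\Delta_1\ge D/2$, and every alternative is at Hausdorff distance at least $s$ from the null.

\emph{Step 4: dependence between cells.}
Join two sampled states in the support of $\psi$ if they are within $2h'$ in the supremum norm. The expected number of connected components with at least two states is $O(n\lambda)$. For fixed $M$, counting trees shows that a component with more than $M$ states exists with probability $O(n\lambda^M)$.

Condition on the states. Under the mixture of alternatives, responses in different components are independent, because they involve disjoint sets of signs. Given the signs, write the density of $Y_i$ as $f_i(1+g_i)$, where $f_i=G_+*\varphi$ at the state $X_i$. The function $g_i$ has mean zero over the signs, and $|g_i(y)|\le C(\delta/D)e^{C|y|}$ by \eqref{eq:gauss}. Expand $\E\prod_i(1+g_i)$ over a component of size at most $M$. The linear terms vanish. So the $\chi^2$ divergence of its joint law from $\prod_if_i$ is at most $C_M(\delta/D)^4$, and it is zero for a singleton.

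Together with \eqref{eq:marg} and Pinsker's inequality, this shows that the total variation distance between the null and the mixture of alternatives tends to zero, provided that
\begin{equation}\label{eq:cond}
ns^{4K-6}D^6\to0,\qquad n\lambda(\delta/D)^4\to0,\qquad n\lambda^M\to0\ \text{ for some fixed }M.
\end{equation}
Under \eqref{eq:holder} and \eqref{eq:cond}, Le Cam's inequality gives
\[
\mathcal R_N(x,0)\ge\mathcal R_N\bigl(x,(D/2,0,\dots,0)\bigr)\ge cs^2.
\]

\emph{Step 5: choice of the parameters.}
Write $a=\beta/d$, so that $h'^\beta\asymp s(\lambda/n)^a$. Let $\vartheta>0$ be small.

For the first claim, take
\[
D=s^\vartheta,\qquad Ns^{1/a}=s^{-(4K-6)}D^{-5},\qquad \lambda=D^{4K}.
\]
The first two quantities in \eqref{eq:cond} are $O(D)$, and the third tends to zero for large $M$. Condition \eqref{eq:holder} holds for large $N$ if
\[
(1-\vartheta)\frac{2K-5}2>a\bigl(4K-6+(4K+5)\vartheta\bigr).
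\]
This is true for small $\vartheta$ when $a<(2K-5)/(8K-12)$. Solving $\Psi=1$ for $\Delta^{(N)}=(D/2,0,\dots,0)$ gives
\[
r_N(\Delta^{(N)})\asymp s\,D^{1/(4K-6+1/a)},
\]
which is smaller than $s$ by a power of $N$.

For the second claim, take
\[
Ns^{1/a}=s^{-(4K-2+\vartheta)},\qquad \lambda=s^\vartheta/n,
\]
and choose $D$ so that \eqref{eq:holder} is an equality. Then
\[
D/s=(s/\delta)^{2/(2K-5)}\asymp s^{-2a(8K-4+3\vartheta)/(2K-5)}\to\infty.
\]
If $a<(2K-5)/(48K-24)$ and $\vartheta$ is small, then $ns^{4K-6}D^6\asymp s^{2-\vartheta}(D/s)^6\to0$. This also forces $D\to0$. The other two conditions in \eqref{eq:cond} hold because $n\lambda\to0$. Finally, $s=N^{-1/(4K-2+\vartheta+1/a)}$ exceeds $r_N(0)\asymp N^{-1/(4K-2+1/a)}$ by a power of $N$. \qed

\end{document}
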